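\documentclass[a4paper,12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Joint Limit Law for Extreme Sample Eigenvalues and Eigenvectors in the Spiked Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ independent samples in $\R^p$ whose covariance matrix differs from the identity by a matrix of fixed rank, with $N/p\to\gamma^2>1$. Shi found the joint limit law of all the packs of sample eigenvalues that separate from the Mar\v{c}enko--Pastur sea. We give a short proof of this theorem under the same fourth moment assumptions, for arbitrary multiplicities and on both sides of the sea. The only result we import from random matrix theory is the Bai--Yin theorem on the spectral edges of pure noise. A count of eigenvalues reduces the problem to perturbing a matrix of fixed size, a single quadratic equation controls the noise, and Lindeberg's replacement gives normality. The limit laws for the eigenvectors and their angles follow as well, with corrections to their coefficients.
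\end{abstract}

\section{Introduction}\label{sec1}

Let $x_1,\ldots,x_N$ be i.i.d.\ centered vectors in $\R^p$, and let $X_N$ be the $N\times p$ matrix having them as rows. Our subject is the extreme eigenvalues, and the associated eigenvectors, of
\[
S_N=\frac1N X_N^TX_N .
\]
We work under the assumptions of Shi \cite{Shi}.
\begin{itemize}
\item Each sample splits as $x_i^T=(\xi_i^T,\eta_i^T)$, where $\xi_i\in\R^r$ and $\eta_i\in\R^{p-r}$ are independent and $r$ is fixed.
\item The $\xi_i$ are copies of a fixed vector $\xi=(\xi(1),\ldots,\xi(r))^T$ with finite fourth moments. Its coordinates may be dependent. Its covariance matrix $\hS$ is diagonal, with entries $\alpha_1>\cdots>\alpha_q>0$ in this order, repeated $r_1,\ldots,r_q$ times.
\item The entries of the $\eta_i$ are i.i.d., from a fixed law with variance one and finite fourth moment.
\item $N/p=\gamma^2+o(N^{-1/2})$ with $\gamma>1$. We write $y=\gamma^{-2}$.
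\end{itemize}

This is a version of Johnstone's spiked population model \cite{J}, in which $\xi_i$ is the signal and $\eta_i$ is the noise. Without spikes, the sample eigenvalues fill the Mar\v{c}enko--Pastur sea $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt y)^2$ \cite{MP}. None of them strays from it, by the following result.

\medskip
\noindent\textbf{Bai--Yin theorem} (\cite{BYin}; the upper edge is from \cite{YBK}).
\emph{Let $M$ be an $m\times n$ matrix with i.i.d.\ entries from a fixed law of mean zero, variance one and finite fourth moment. If $m\to\infty$ and $n/m\to c\in(0,1)$, then the largest and smallest eigenvalues of $M^TM/m$ tend in probability to $(1+\sqrt c)^2$ and $(1-\sqrt c)^2$.}
\medskip

Call a spike $\alpha_j$ \emph{isolated} if $|\alpha_j-1|>\sqrt y$. Baik and Silverstein \cite{BaikS} showed that such a spike draws a pack of $r_j$ sample eigenvalues out of the sea. The fluctuations were found by Baik, Ben Arous and P\'ech\'e \cite{BBP} and by Paul \cite{Paul} for Gaussian data, and by Bai and Yao \cite{BYao} for one pack in the present model. Shi \cite{Shi} obtained the joint law of all packs and of the eigenvectors; see also Wang, Su and Yao \cite{WSY}.

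The argument of \cite{BYao}, on which \cite{Shi,WSY} build, has several layers. It takes the location of the packs from \cite{BaikS}. It takes the centering of a resolvent trace, to precision $o_p(N^{-1/2})$, from the central limit theorem for linear spectral statistics \cite{BS}. It proves a central limit theorem for bilinear forms by truncation and graph counting. It then studies the roots of a random determinant and evaluates Mar\v{c}enko--Pastur integrals. Johnstone and Yang \cite{JY} give a streamlined account for simple spikes above the sea, in which graph counting is replaced by the martingale argument of Baik and Silverstein from the appendix of \cite{CDF}. Benaych-Georges, Guionnet and Ma\"\i da \cite{BGM} develop the determinant method for general deformations with log-Sobolev entries. In their general theorem the centering is a hypothesis.

We replace these layers by three elementary steps.
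\begin{enumerate}
\item \emph{Counting.} The law of inertia compares each extreme sample eigenvalue with the corresponding eigenvalue of an $r\times r$ matrix. This gives the location, size, ordering and fluctuation of a pack at once.
\item \emph{One equation for the noise.} Deleting one sample gives a quadratic equation for the resolvent trace, and this equation factors. The centering and all the limiting constants follow, without the Mar\v{c}enko--Pastur law or \cite{BS}.
\item \emph{Replacement.} A centered quadratic form is affine in each pair $(\xi_i,\xi_i\xi_i^T-\hS)$. We replace these pairs by Gaussian ones and diagonalize. No truncation of the data, graph counting or martingale theorem is needed.
\end{enumerate}
The tools themselves are known, and the contribution is the proof assembled from them. Taking a Schur complement and conditioning on the noise come from \cite{Paul,BYao}. Step 1 uses Haynsworth's inertia formula \cite{H}, a matrix form of the Birman--Schwinger principle. The perturbation argument after it is that of Anderson \cite{A} for fixed $p$; Knowles and Yin \cite{KY} make a related reduction for deformed Wigner matrices. Step 2 uses the second moment case of fluctuation averaging (see \cite{EKYY}). Step 3 is Lindeberg's method as developed for polynomials in \cite{R,MOO,BC}.

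\begin{definition}
We write $O_p(1)$ for a tight sequence and $o_p(1)$ for a sequence tending to zero in probability. For a symmetric matrix $M$, $\lambda_k(M)$ is its $k$-th largest eigenvalue, $M[I]$ is its principal submatrix on the index set $I$, and $\|M\|$, $\|M\|_F$ are its operator and Frobenius norms. Scalars stand for multiples of the identity where appropriate. Constants $C$, and those implied by $O(\cdot)$, are non-random and independent of $N$.
\end{definition}

Subsections \ref{sec1.1} and \ref{sec1.2} state the results. Section \ref{sec2} treats the eigenvalues and Section \ref{sec3} the eigenvectors. Both use the central limit theorem proved in Section \ref{sec4}, which does not depend on them. Section \ref{sec5} concludes.

\subsection{Main result for eigenvalues}\label{sec1.1}

From now on $j$ and $j'$ range over the isolated spikes. Other spikes may be present. Let $I_j=\{k:\hS_{kk}=\alpha_j\}$, and for $k\in I_j$ put
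\[
\widehat\lambda^{(k)}=\begin{cases}\lambda_k(S_N)&\text{if }\alpha_j>1,\\ \lambda_{p-r+k}(S_N)&\text{if }\alpha_j<1.\end{cases}
\]
Define
\begin{gather*}
\sigma(a)=1+\frac{y}{a-1},\qquad \rho(a)=a\,\sigma(a),\qquad m_3(a)=\frac1{(a-1)^2-y},\\
\omega(a,b)=\sigma(a)\sigma(b),\qquad \theta(a,b)=\frac{(a-1+y)(b-1+y)}{(a-1)(b-1)-y}.
\end{gather*}
Their values at the spikes are the constants $\rho_{\alpha_j}$, $m_3(\rho_{\alpha_j})$, $\widetilde\omega_{jj'}$, $\widetilde\theta_{jj'}$ of \cite{Shi}. Since $\rho'(a)=\sigma(a)+a\sigma'(a)=1-y/(a-1)^2$, we have
\begin{equation}\label{cj}
-\frac{\sigma'}{\rho'}=y\,m_3,\qquad c_j:=1+y\alpha_jm_3(\alpha_j)=\frac{\sigma(\alpha_j)}{\rho'(\alpha_j)}.
\end{equation}
Finally, set
\begin{multline}\label{Gamma}
\Gamma_{st,uv}(a,b)=\omega(a,b)\Cov\big(\xi(s)\xi(t),\xi(u)\xi(v)\big)\\
+\big(\theta(a,b)-\omega(a,b)\big)\big(\hS_{su}\hS_{tv}+\hS_{sv}\hS_{tu}\big).
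\end{multline}

\begin{theorem}[{\cite[Theorem 1.1]{Shi}}]\label{thm1}
There are centered, jointly Gaussian, symmetric $r\times r$ matrices $G^{(j)}$ with
\[
\Cov\big(G^{(j)}_{st},G^{(j')}_{uv}\big)=\Gamma_{st,uv}(\alpha_j,\alpha_{j'})
\]
such that, jointly in $j$,
\[
\Big(\sqrt N\big(\widehat\lambda^{(k)}-\rho(\alpha_j)\big)\Big)_{k\in I_j}\ \xrightarrow{D}\ \Big(\lambda_s\big(c_j^{-1}G^{(j)}[I_j]\big)\Big)_{1\le s\le r_j}.
\]
\end{theorem}

\begin{remark}
Let $s,t\in I_j$ and $u,v\in I_{j'}$. The last factor in \eqref{Gamma} equals $\alpha_j^2(\mathbf 1_{s=u,t=v}+\mathbf 1_{s=v,t=u})$ if $j=j'$, and it vanishes if $j\ne j'$. These two cases are the intra-matrix and inter-matrix formulas of \cite{Shi}. In particular, distinct packs are asymptotically independent when $\xi$ is Gaussian.
\end{remark}

\begin{remark}
From the Bai--Yin theorem we use only that the noise has no eigenvalues away from the sea. This much is implied by Theorem \ref{thm1} itself: apply interlacing and let a spike approach $1\pm\sqrt y$.
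\end{remark}

\subsection{Main result for eigenvectors}\label{sec1.2}

Here, as in \cite{Shi}, all spikes are simple, so $I_j=\{j\}$. Split an eigenvector for $\widehat\lambda^{(j)}$ into $\widehat u^{(j)}\in\R^r$ and $\widehat v^{(j)}\in\R^{p-r}$, scaled so that $|\widehat u^{(j)}|=1$ and $\widehat u^{(j)}_j\ge0$. We shall see that this is possible with probability tending to one.

\begin{theorem}\label{thm2}
We have $\widehat u^{(j)}_j=1+O_p(N^{-1})$. Jointly in $j$ and $i\ne j$, and jointly with Theorem \ref{thm1},
\[
\sqrt N\,\widehat u^{(j)}_i\ \xrightarrow{D}\ \frac{\alpha_j}{\rho(\alpha_j)(\alpha_j-\alpha_i)}\,G^{(j)}_{ij}.
\]
\end{theorem}

For the angles, let $D_a=-\rho'(a)^{-1}\partial_a$ and $m_4(a)=D_am_3(a)=2(a-1)^3m_3(a)^3$.

\begin{theorem}\label{thm3}
Let $\widehat\beta^{(j)}$ be the angle between the above eigenvector and the $j$-th coordinate vector of $\R^p$. Jointly in $j$, and jointly with Theorems \ref{thm1} and \ref{thm2},
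\[
c_j^{3/2}\sqrt N\Big(\cos\widehat\beta^{(j)}-c_j^{-1/2}\Big)\ \xrightarrow{D}\ \frac12\Big(\frac{y\alpha_jm_4(\alpha_j)}{c_j}\,G^{(j)}_{jj}-H_j\Big).
\]
The $H_j$ are centered and jointly Gaussian with the $G^{(j)}$, and
\[
\Cov(G^{(j)}_{st},H_{j'})=D_b\Gamma_{st,j'j'}(\alpha_j,\alpha_{j'}),\qquad
\Cov(H_j,H_{j'})=D_aD_b\Gamma_{jj,j'j'}(\alpha_j,\alpha_{j'}).
\]
\end{theorem}

\begin{remark}
These are Theorems 1.2 and 1.3 of \cite{Shi}, whose constants $\widetilde\kappa,\widetilde\mu,\widetilde\zeta,\widetilde\tau$ correspond to $D_b\omega$, $D_b\theta$, $D_aD_b\omega$, $D_aD_b\theta$. We have corrected both statements. The first is printed there with $\alpha_i$ in the numerator; the value $\alpha_j$ agrees with \cite{Paul,JY}. The second is printed with $+H_j$ and without the factor $\frac12$, which arises from differentiating $x^{-1/2}$.
\end{remark}

\section{Asymptotic behavior of the eigenvalues}\label{sec2}

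Let $X$ and $Y$ be the matrices with rows $\xi_i^T/\sqrt N$ and $\eta_i^T/\sqrt N$. Then
\[
S_N=\begin{pmatrix}X^TX&X^TY\\ Y^TX&V\end{pmatrix},\qquad V=Y^TY=\frac1N\sum_{i=1}^N\eta_i\eta_i^T .
\]
Put $V_i=V-\eta_i\eta_i^T/N$. Define $\sigma_N,\rho_N$ like $\sigma,\rho$, with $y$ replaced by $y_N=(p-r)/N=y+o(N^{-1/2})$.

The function $\rho$ maps $(0,1-\sqrt y)$ and $(1+\sqrt y,\infty)$ increasingly onto $(0,\lambda_-)$ and $(\lambda_+,\infty)$. Inside the first two intervals fix disjoint compact intervals $\cA_j$, with $\alpha_j$ in the interior of $\cA_j$, and let $\cA$ be their union. Fix a compact interval $J$ that is disjoint from $\rho(\cA)$ and has $[\lambda_-,\lambda_+]$ in its interior. For large $N$, the quantities
\begin{equation}\label{lower}
\operatorname{dist}(\rho_N(a),J),\qquad \sigma_N(a),\qquad \rho_N'(a),\qquad |a-\sigma_N(a)|=|a-1|\rho_N'(a)
\end{equation}
are bounded below on $\cA$ by a positive constant.

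Let $\Omega_N$ be the event that $V,V_1,\ldots,V_N$ all have their spectra in $J$. Then $\mathbb P(\Omega_N)\to1$. To see this, divide the samples into $L$ groups of size $N/L+O(1)$. Each $V_i$ lies, in the semidefinite order, between $V$ and one of the $L$ matrices obtained by omitting a whole group from the sum. By the Bai--Yin theorem, $\|V\|\to\lambda_+$, and the smallest eigenvalues of these $L$ matrices tend to $(\sqrt{1-1/L}-\sqrt y)^2$. For a large fixed $L$, both limits are interior to $J$.

For $a\in\cA$ define
\[
A(a)=I+Y\big(\rho_N(a)-V\big)^{-1}Y^T\ \text{ on }\Omega_N,\qquad A(a)=\sigma_N(a)I\ \text{ off }\Omega_N,
\]
and
\[
K(a)=\frac{X^TA(a)X}{\sigma_N(a)} .
\]
The matrix $A$ is independent of $X$. It is bounded in norm on $\cA$ by a constant, and so is each of its derivatives. Since $\E\|X\|_F^2=\tr\hS$, the matrix $K$ and each of its derivatives are $O_p(1)$ uniformly on $\cA$. We will show that $K(\alpha_j)$ is an asymptotically normal estimate of $\hS$, and that $\rho_N$ carries its eigenvalues near $\alpha_j$ to the $j$-th pack, up to $o_p(N^{-1/2})$.

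\subsection{Properties of $A(a)$}

We first record a fact from calculus.

\begin{lemma}\label{smooth}
Let $\phi_N$ be random smooth functions on a compact interval or rectangle, with $\sup|\partial\phi_N|=O_p(1)$ for each derivative $\partial$ of any order. If $\phi_N=o_p(1)$ at each point of a dense set, then $\phi_N$ and each of its derivatives are uniformly $o_p(1)$.
\end{lemma}

\begin{proof}
A finite $h$-net gives $\sup|\phi_N|\le o_p(1)+h\sup|\nabla\phi_N|$. For a first order partial derivative and small $h$, Taylor's formula gives $\sup|\partial\phi_N|\le 2h^{-1}\sup|\phi_N|+h\sup|\partial^2\phi_N|$. In each bound let $N\to\infty$ and then $h\to0$. Higher derivatives follow by induction.
\end{proof}

The next lemma contains all that we need to know about the noise. Write $\bar A(a)=N^{-1}\tr A(a)$.

\begin{lemma}\label{noise}
For every non-random sequence $a=a_N\in\cA$,
\[
\sum_{i=1}^N\big(A_{ii}(a)-\bar A(a)\big)^2=O_p(1),\qquad \bar A(a)=\sigma_N(a)+O_p(N^{-1}).
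\]
\end{lemma}

\begin{proof}
\emph{The error terms.} Let $z=\rho_N(a)$. Let $f(x)=1/(z-x)$ on $J$, extended continuously by a constant on each side of $J$. Then $f$ is bounded and Lipschitz, uniformly in $N$. For symmetric $M,M'$ we have
\[
\E\big(\eta_1^TM\eta_1-\tr M\big)^2\le C\|M\|_F^2,\qquad \|f(M)-f(M')\|_F\le C\|M-M'\|_F .
\]
The first bound follows by expanding the square. The second follows from $\|f(M)-f(M')\|_F^2=\sum_{k,l}(f(\mu_k)-f(\mu_l'))^2\langle v_k,v_l'\rangle^2$, where $(\mu_k,v_k)$ and $(\mu'_l,v'_l)$ are orthonormal eigenpairs of $M$ and $M'$. Put
\[
\epsilon_i=\frac1N\big(\eta_i^Tf(V_i)\eta_i-\tr f(V_i)\big),\qquad\text{so that}\quad \E\epsilon_i^2\le C/N .
\]
Define $\epsilon_1',\epsilon_2'$ in the same way, with $V_{12}=V_1-\eta_2\eta_2^T/N$ in place of $V_1,V_2$. Integrating first over $\eta_2$ gives $\E\epsilon_1'\epsilon_2=\E\epsilon_1'\epsilon_2'=0$, and likewise $\E\epsilon_1\epsilon_2'=0$. Hence
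\[
|\E\epsilon_1\epsilon_2|=|\E(\epsilon_1-\epsilon_1')(\epsilon_2-\epsilon_2')|
\le\frac{C}{N^2}\E\|f(V_1)-f(V_{12})\|_F^2\le\frac{C}{N^4}\E|\eta_2|^4\le\frac C{N^2}.
\]
By exchangeability, $\E(\sum\epsilon_i)^2\le C$. Thus $\sum\epsilon_i$ and $\sum\epsilon_i^2$ are both $O_p(1)$.

\emph{The equation.} Work on $\Omega_N$, and let $t=N^{-1}\tr(z-V)^{-1}$. The matrix $(z-V_i)^{-1}-(z-V)^{-1}$ has rank at most one and bounded norm, so its trace is $O(1)$. The Sherman--Morrison formula therefore gives
\begin{equation}\label{SM}
\frac1{A_{ii}}=1-\frac1N\eta_i^T(z-V_i)^{-1}\eta_i=1-t-\delta_i,\qquad \delta_i=\epsilon_i+O(N^{-1}).
\end{equation}
Again $\sum\delta_i$ and $\sum\delta_i^2$ are $O_p(1)$. Since $A_{ii}-A_{kk}=A_{ii}A_{kk}(\delta_i-\delta_k)$,
\[
\sum_i(A_{ii}-\bar A)^2=\frac1{2N}\sum_{i,k}(A_{ii}-A_{kk})^2\le C\sum_i\delta_i^2=O_p(1),
\]
which is the first claim. Multiply \eqref{SM} by $A_{ii}$ and sum over $i$. By Cauchy--Schwarz,
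\[
N\big(\bar A(1-t)-1\big)=\bar A\sum_i\delta_i+\sum_i(A_{ii}-\bar A)\delta_i=O_p(1).
\]
Taking the trace in the definition of $A$ gives $zt=\bar A-1+y_N$. Also $a\sigma_N=z$ and $a+\sigma_N=z+1-y_N$. Multiplying the last display by $-z/N$, we obtain
\begin{equation}\label{quadratic}
\Psi(a):=(\bar A-a)(\bar A-\sigma_N)=\bar A^2-(z+1-y_N)\bar A+z=O_p(N^{-1}).
\end{equation}

\emph{The root.} Estimate \eqref{quadratic} holds in particular at each fixed $a$, so $\sup_{\cA}|\Psi'|=o_p(1)$ by Lemma \ref{smooth}. Now
\[
\Psi'=(\bar A'-1)(\bar A-\sigma_N)+(\bar A-a)(\bar A'-\sigma_N'),
\]
and $\bar A'\le0$ because $A'=-\rho_N'\,Y(z-V)^{-2}Y^T$. Thus $|\bar A-\sigma_N|\le o_p(1)+C|\bar A-a|$, and so
\[
|a-\sigma_N|\le o_p(1)+(C+1)|\bar A-a| .
\]
By \eqref{lower}, $|\bar A-a|$ exceeds a positive constant with probability tending to one. Dividing \eqref{quadratic} by $\bar A-a$ proves the second claim.
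\end{proof}

\begin{lemma}\label{constants}
In probability, uniformly on $\cA\times\cA$ and together with all derivatives,
\[
\frac1N\sum_iA_{ii}(a)A_{ii}(b)\to\omega(a,b),\qquad \frac1N\tr A(a)A(b)\to\theta(a,b).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{smooth} it suffices to consider fixed $a\ne b$. The first limit is immediate from Lemma \ref{noise}. On $\Omega_N$ we have $A(a)=z(z-YY^T)^{-1}$ with $z=\rho_N(a)$, so the resolvent identity gives
\[
\frac1N\tr A(a)A(b)=\frac{\rho_N(b)\bar A(a)-\rho_N(a)\bar A(b)}{\rho_N(b)-\rho_N(a)}\to\sigma(a)\sigma(b)\frac{b-a}{\rho(b)-\rho(a)}.
\]
This equals $\theta(a,b)$, because $\rho(b)-\rho(a)=(b-a)\big(1-\frac{y}{(a-1)(b-1)}\big)$.
\end{proof}

\subsection{Formula for the $j$-th pack}

Both lemmas of this subsection are deterministic.

\begin{lemma}\label{count}
On $\Omega_N$, for all $k\in I_j$ and $a\in\cA_j$,
\[
\widehat\lambda^{(k)}>\rho_N(a)\quad\Longleftrightarrow\quad\lambda_k(K(a))>a .
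\]
\end{lemma}

\begin{proof}
Let $z=\rho_N(a)$. The Schur complement of $V-z$ in $S_N-z$ is
\[
X^TA(a)X-z=\sigma_N(a)\big(K(a)-a\big).
\]
As $\sigma_N(a)>0$, block elimination shows that $S_N-z$ is congruent to the direct sum of $K(a)-a$ and $V-z$. Congruent matrices have equally many positive eigenvalues. The block $V-z$ has none if $\alpha_j>1$, and it has $p-r$ if $\alpha_j<1$. This is exactly the shift of index in the definition of $\widehat\lambda^{(k)}$.
\end{proof}

\begin{lemma}\label{perturb}
Let $k$ be the $s$-th element of $I_j$. As the symmetric matrix $E$ tends to zero,
\[
\lambda_k(\hS+E)=\alpha_j+\lambda_s(E[I_j])+O(\|E\|^2).
\]
\end{lemma}

\begin{proof}
Let $P_{uv}=E_{uv}/(\hS_{uu}-\hS_{vv})$ if the denominator is nonzero, and $P_{uv}=0$ otherwise. Then $P$ is antisymmetric, and
\[
e^P(\hS+E)e^{-P}=\hS+E+(P\hS-\hS P)+O(\|E\|^2).
\]
The commutator cancels the entries of $E$ outside the diagonal blocks. For small $E$, the spectra of the remaining blocks are ordered like the spikes. Now apply Weyl's inequality $|\lambda_k(M)-\lambda_k(M')|\le\|M-M'\|$.
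\end{proof}

\subsection{Central limit theorem for $K(a)$ and finishing the proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put
\begin{equation}\label{GN}
G_N(a)=\sqrt N\big(X^TA(a)X-\sigma_N(a)\hS\big)=\sqrt N\,\sigma_N(a)\big(K(a)-\hS\big).
\end{equation}
By Lemma \ref{noise}, changing the centering from $\sigma_N(a)\hS$ to $\bar A(a)\hS$ changes $G_N(a)$ by $O_p(N^{-1/2})$. So Theorem \ref{clt} and Lemma \ref{constants} show that, at any finitely many points of $\cA$, the matrices $G_N(a)$ have a joint centered Gaussian limit with covariance \eqref{Gamma}. Let $G^{(j)}$ be the limit at $\alpha_j$. In particular $K(a)\to\hS$ in probability for each $a$, and Lemma \ref{smooth} gives
\begin{equation}\label{flat}
\sup_{\cA}\|K'\|=o_p(1).
\end{equation}

Let $k$ be the $s$-th element of $I_j$, and let $\mu=\lambda_k(K(\alpha_j))=\alpha_j+O_p(N^{-1/2})$. Fix $\varepsilon>0$ and put $a_\pm=\mu\pm\varepsilon N^{-1/2}$. By \eqref{flat} and Weyl's inequality,
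\[
\lambda_k(K(a_\pm))=\mu+o_p(N^{-1/2}).
\]
Hence, with probability tending to one, $\lambda_k(K(a_-))>a_-$ and $\lambda_k(K(a_+))<a_+$. Lemma \ref{count} then gives
\[
\rho_N(a_-)<\widehat\lambda^{(k)}\le\rho_N(a_+).
\]
Thus $\widehat\lambda^{(k)}=\rho_N(\widehat a_k)$ for a unique $\widehat a_k\in\cA_j$, with probability tending to one. Since $\varepsilon$ is arbitrary, $\widehat a_k=\mu+o_p(N^{-1/2})$. By \eqref{GN} and Lemma \ref{perturb},
\begin{equation}\label{ahat}
\sqrt N(\widehat a_k-\alpha_j)=\frac{\lambda_s\big(G_N(\alpha_j)[I_j]\big)}{\sigma(\alpha_j)}+o_p(1).
\end{equation}
Finally, $\rho_N=\rho+o(N^{-1/2})$ uniformly on $\cA$. Taylor's formula and \eqref{cj} give
\[
\sqrt N\big(\widehat\lambda^{(k)}-\rho(\alpha_j)\big)=c_j^{-1}\lambda_s\big(G_N(\alpha_j)[I_j]\big)+o_p(1).
\]
Ordered eigenvalues are continuous functions of a symmetric matrix, so the joint convergence of the $G_N(\alpha_j)$ proves the theorem.
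\end{proof}

\section{Asymptotic behavior of the eigenvectors}\label{sec3}

Fix $j$, and write $\widehat u,\widehat v,\widehat a$ for $\widehat u^{(j)},\widehat v^{(j)},\widehat a_j$. With probability tending to one, $\Omega_N$ holds and $\widehat\lambda^{(j)}=\rho_N(\widehat a)\notin J$. The two block rows of the eigenvector equation then become
\begin{equation}\label{uv}
\widehat v=\big(\rho_N(\widehat a)-V\big)^{-1}Y^TX\widehat u,\qquad K(\widehat a)\widehat u=\widehat a\,\widehat u .
\end{equation}
In particular $\widehat u\ne0$, so our normalization is possible.

\subsection{Proof of Theorem \ref{thm2}}

By \eqref{flat} and \eqref{ahat}, $K(\widehat a)=K(\alpha_j)+o_p(N^{-1/2})$. So \eqref{GN} and \eqref{uv} give
\[
\sqrt N\,(\widehat a-\hS)\widehat u=\sigma(\alpha_j)^{-1}G_N(\alpha_j)\widehat u+o_p(1).
\]
For $i\ne j$, row $i$ shows that $\widehat u_i=O_p(N^{-1/2})$. The normalization then forces $\widehat u_j=1+O_p(N^{-1})$. Substituting these estimates into the same row, we find
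\[
\sqrt N\,\widehat u_i=\frac{G_N(\alpha_j)_{ij}}{\sigma(\alpha_j)(\alpha_j-\alpha_i)}+o_p(1).
\]
Since $\sigma(\alpha_j)=\rho(\alpha_j)/\alpha_j$, this is the assertion. \qed

\subsection{Proof of Theorem \ref{thm3}}

We first find the limit of $G_N'(\alpha_j)$. The function $\phi=\bar A-\sigma_N$ has a bounded third derivative. With $h=N^{-1/3}$, Lemma \ref{noise} gives
\[
\phi'(\alpha_j)=\frac{\phi(\alpha_j+h)-\phi(\alpha_j-h)}{2h}+O(h^2)=O_p(N^{-2/3}).
\]
Hence $G_N'(\alpha_j)=\sqrt N\big(X^TA'(\alpha_j)X-\bar A'(\alpha_j)\hS\big)+o_p(1)$. Apply Theorem \ref{clt} to all the matrices $A(\alpha_j)$ and $A'(\alpha_j)$. By Lemma \ref{constants}, the limiting covariances are the corresponding derivatives of \eqref{Gamma}. Therefore the $G_N(\alpha_j)$ and the variables
\[
H_{N,j}=-G_N'(\alpha_j)_{jj}/\rho'(\alpha_j)
\]
converge jointly to the $G^{(j)}$ and $H_j$ of the statement. Lemma \ref{smooth}, applied to $N^{-1/2}G_N$, gives $\sup_{\cA}\|G_N''\|=o_p(\sqrt N)$. So $G_N'(\widehat a)=G_N'(\alpha_j)+o_p(1)$.

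By \eqref{uv} and the formula for $A'$,
\[
|\widehat v|^2=-\frac{\widehat u^TX^TA'(\widehat a)X\widehat u}{\rho_N'(\widehat a)}
=-\frac{\sigma_N'(\widehat a)}{\rho_N'(\widehat a)}\,\widehat u^T\hS\widehat u-\frac{\widehat u^TG_N'(\widehat a)\widehat u}{\sqrt N\rho_N'(\widehat a)} .
\]
Theorem \ref{thm2} gives $\widehat u^T\hS\widehat u=\alpha_j+O_p(N^{-1})$. By \eqref{cj}, $-\sigma_N'/\rho_N'=ym_3+o(N^{-1/2})$ uniformly on $\cA$. Expanding $m_3(\widehat a)$ by means of \eqref{ahat} and $m_3'=-\rho'm_4$, we get
\[
1+|\widehat v|^2=c_j-\frac1{\sqrt N}\Big(\frac{y\alpha_jm_4(\alpha_j)}{c_j}\,G_N(\alpha_j)_{jj}-H_{N,j}\Big)+o_p(N^{-1/2}).
\]
Now $\cos\widehat\beta^{(j)}=\widehat u_j(1+|\widehat v|^2)^{-1/2}$ and $\widehat u_j=1+O_p(N^{-1})$. The theorem follows by expanding $x^{-1/2}$ at $c_j$. \qed

\section{Proof of the central limit theorem}\label{sec4}

The following statement is a form of the central limit theorems for bilinear forms in \cite{BYao,Shi,WSY}, for matrices of bounded norm. We prove it directly. As before, $X$ has rows $\xi_i^T/\sqrt N$.

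\begin{theorem}\label{clt}
Let $A^{(1)},\ldots,A^{(m)}$ be a family of random symmetric $N\times N$ matrices, independent of $X$, with $\|A^{(k)}\|\le C$. Suppose that, in probability,
\[
\frac1N\sum_iA^{(k)}_{ii}A^{(k')}_{ii}\to\omega_{kk'},\qquad\frac1N\tr A^{(k)}A^{(k')}\to\theta_{kk'} .
\]
Then the matrices $R^{(k)}=\sqrt N\big(X^TA^{(k)}X-N^{-1}(\tr A^{(k)})\hS\big)$ have a joint centered Gaussian limit. The covariance of the limits of $R^{(k)}_{st}$ and $R^{(k')}_{uv}$ is \eqref{Gamma}, with $\omega_{kk'},\theta_{kk'}$ in place of $\omega(a,b),\theta(a,b)$.
\end{theorem}

\begin{proof}
Condition on the $A^{(k)}$. With $\zeta_i=\xi_i\xi_i^T-\hS$,
\[
\sqrt N\,R^{(k)}=\sum_iA^{(k)}_{ii}\zeta_i+\sum_{i<l}A^{(k)}_{il}\big(\xi_i\xi_l^T+\xi_l\xi_i^T\big).
\]
The summands are centered, and those with different index sets are uncorrelated. So the conditional covariances are given by the stated formula, with the two averages in place of their limits.

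Fix symmetric $r\times r$ matrices $T_k$, and let $Q=\sum_k\tr(T_kR^{(k)})$. We show that, conditionally,
\begin{equation}\label{cf}
\E e^{\ii Q}=e^{-\Var(Q)/2}+o(1),
\end{equation}
uniformly in the $A^{(k)}$. Removing the conditioning by bounded convergence then gives the convergence of the joint characteristic function.

Let $B=\sum_kA^{(k)}\otimes T_k$, with $r\times r$ blocks $B_{il}=\sum_kA^{(k)}_{il}T_k$. Then $\|B\|\le C$, and hence $\sum_l\|B_{il}\|_F^2\le C$ for each $i$. In terms of the vectors $w_i=(\xi_i,\zeta_i)$,
\[
Q=F(w_1,\ldots,w_N):=\frac1{\sqrt N}\Big(\sum_i\tr(B_{ii}\zeta_i)+\sum_{i\ne l}\xi_i^TB_{il}\xi_l\Big).
\]
The $w_i$ are i.i.d., centered and square integrable, and $F$ is affine in each of them. Let $\widetilde w_i$ be i.i.d.\ centered Gaussian vectors with the same covariance, independent of everything else. Put $\widetilde Q=F(\widetilde w_1,\ldots,\widetilde w_N)$.

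\emph{Replacement.} Change $w_i$ into $\widetilde w_i$ for one $i$ at a time. At step $i$,
\[
F=F_0+N^{-1/2}\langle h,w_i\rangle,\qquad h=\Big(2\sum_{l\ne i}B_{il}\xi^*_l,\ B_{ii}\Big),
\]
where $\xi_l^*$ is $\xi_l$ or its Gaussian substitute. The pair $(F_0,h)$ is independent of $w_i$ and $\widetilde w_i$. Since the first two moments of $w_i$ and $\widetilde w_i$ agree, the step preserves $\E F$ and $\E F^2$. Thus $\Var\widetilde Q=\Var Q\le C$.

Independent centered vectors $v_l$ satisfy $\E|\sum v_l|^4\le3(\sum\E|v_l|^2)^2+\sum\E|v_l|^4$, so $\E|h|^4\le C$. Now use $|e^{\ii x}-1-\ii x+x^2/2|\le\min(x^2,|x|^3)$ with $x=N^{-1/2}\langle h,w_i\rangle$, and likewise with $\widetilde w_i$. The terms of degree at most two contribute equally. So the step changes $\E e^{\ii F}$ by at most
\[
\frac1N\,\E\big(|h|^2+|h|^3\big)\sum_{w\in\{w_1,\widetilde w_1\}}\E\min\big(|w|^2,N^{-1/2}|w|^3\big).
\]
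By dominated convergence this is $o(1/N)$, uniformly in $i$. Summing over $i$ gives $\E e^{\ii Q}=\E e^{\ii\widetilde Q}+o(1)$.

\emph{The Gaussian case.} Write each $\widetilde w_i$ as a fixed linear image of a standard Gaussian vector. Then $\widetilde Q$ is a centered polynomial of degree at most two in independent standard Gaussians. Its quadratic part has a matrix of norm $O(N^{-1/2})$, since deleting the diagonal blocks of $B$ at most doubles its norm. After an orthogonal change of variables,
\[
\widetilde Q=\sum_l\big(d_l(g_l^2-1)+b_lg_l\big),\qquad\max_l|d_l|=O(N^{-1/2}),\qquad\sum_l(2d_l^2+b_l^2)=\Var Q,
\]
where the $g_l$ are independent standard Gaussians. For one term with $d$ small,
\begin{align*}
\E e^{\ii d(g^2-1)+\ii bg}&=(1-2\ii d)^{-1/2}\exp\Big(-\ii d-\frac{b^2}{2(1-2\ii d)}\Big)\\
&=\exp\Big(-\tfrac12(2d^2+b^2)\big(1+O(|d|)\big)\Big).
\end{align*}
Taking the product over $l$ proves \eqref{cf}.
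\end{proof}

\section{Conclusion}\label{sec5}

After the change of variable $\lambda=\rho_N(a)$, the $j$-th pack consists, up to $o_p(N^{-1/2})$, of the eigenvalues near $\alpha_j$ of the $r\times r$ matrix $K(\alpha_j)$. These matrices are jointly asymptotically normal around $\hS$, so Shi's theorem follows by first order perturbation, as in fixed dimension. The noise enters only through its spectral edges and Lemma \ref{noise}. The same matrices give the signal part of the eigenvectors, and one differentiation in $a$ gives the angles.

\end{document}
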